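\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage[algo2e,ruled,vlined,linesnumbered,norelsize]{algorithm2e}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\def\X{\mathbb{X}}
\def\U{\mathbb{U}}
\def\V{\mathbb{V}}
\def\W{\mathbb{W}}
\def\Z{\mathbb{Z}}
\def\D{\mathbb{D}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\Reach{\mathcal{R}}
\def\Op{\mathcal{O}}
\def\Sp{\mathcal{S}}
\def\Ex{\mathsf{E}}
\def\Prob{\mathsf{P}}
\def\be{\mathbf{e}}
\def\eps{\varepsilon}
\allowdisplaybreaks[4]

\begin{document}

\begin{frontmatter}
\title{Square-root and Cube-root Laws for Constraint Margins in Robust Multi-step Predictive Control with Contractive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multi-step predictors are used in robust Model Predictive Control (MPC) because their errors do not accumulate along the horizon. We determine how much of this advantage survives when disturbances must be rejected by feedback. Suppose the predicted sets lie within $\eps$ of the reachable sets of a reference model, which may be the plant itself. The model contracts in a Euclidean norm with time constant $\tau$, its disturbance set has diameter at most $\Delta/\tau$ with $\Delta\geqslant\eps$, and the prediction horizon is at least $\tau$. We seek the state constraint margin needed to transfer the guarantee of an arbitrary robust controller for this model to every plant compatible with the predictors. Single-step analysis gives $\tau\eps$. We prove that the worst-case margin has order $\min\{\tau\eps,\eps^{1/3}\Delta^{2/3}\}$ for nonlinear models. For linear models of fixed order at least two with convex disturbance sets it has order $\min\{\tau\eps,\sqrt{\eps\Delta}\}$, up to a logarithmic factor. The lower bounds hold for all causal controllers. The upper bounds are attained by running a standard robust MPC law on a filtered state. Multi-rate schemes cannot attain the square-root law: on a second-order linear system they need a margin of order at least $\min\{\tau\eps,\eps^{2/5}\Delta^{3/5}\}$, whatever their period.
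\end{abstract}
\end{frontmatter}

\section{Introduction}
Robust Model Predictive Control (MPC) has to cope with external disturbances and with model error. If a single-step model has error $\eps$ and the system forgets its past over $\tau$ steps, then treating the error as an extra disturbance costs a constraint margin of $\tau\eps$. This is prohibitive for slow or rapidly sampled systems. A separate predictor for each future time step can instead keep the error near $\eps$ over the whole horizon, which is a principal reason for learning multi-step models from data \citep{kohler2022,somalwar2026}.

However, each predictor describes only where a given input sequence may take the state. A controller that rejects disturbances revises its inputs as measurements arrive, and each restart of the predictions from a new measurement can introduce a new error of size $\eps$. Frequent restarts accumulate model error, and infrequent ones let disturbances act unopposed. It is therefore unclear what accurate multi-step predictors are worth in closed loop.

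Existing methods settle this conflict in different ways. \citet{terzi2019} use multi-step bounds to choose the disturbance set of a single-step model. The multi-rate schemes of \citet{terzi2022} and \citet{saccani2023} apply a block of inputs between restarts. For nonlinear systems, \citet{maddalena2021} give finite-horizon guarantees. \citet{steffen2026} obtain recursive feasibility with hard constraints and an update at every step by substituting earlier predictors for current ones, although their terminal set must still be invariant for the one-step predictor. All of these results are sufficient conditions. Statistical lower bounds for data-driven predictive control are available \citep{he2026}. To our knowledge it has not been established what constraint margin the best use of multi-step predictors requires, or whether updating at every step permits a smaller worst-case margin than multi-rate control.

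In this work we answer both questions for predictors that lie within $\eps$ of the reachable sets of a reference model which contracts in a Euclidean norm. The benchmark is the best robust feedback controller for that model. Let $\Delta\geqslant\eps$ be $\tau$ times the diameter of the disturbance set, let the horizon be at least $\tau$, and define
\begin{equation}\label{eq:rho}
\rho_\alpha=\min\{\tau\eps,\ \eps^{\alpha}\Delta^{1-\alpha}\},\qquad \Lambda=1+\ln(\Delta/\eps).
\end{equation}
Table~\ref{tab:results} lists the results. The exponent of $\eps$ is $1/2$ for linear models of fixed order and $1/3$ for nonlinear models. Thus prediction errors do accumulate under feedback, whatever the controller, but the margin stays bounded as $\tau\to\infty$ with $\eps$ and $\Delta$ fixed. For linear models, combining overlapping predictors of different lengths gives a strictly better exponent than any multi-rate scheme.

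\begin{table}[tb]
\centering
\caption{Worst-case margins under Assumptions~\ref{as:valid} and~\ref{as:reference}, up to absolute constants. Linear models have order $n\geqslant2$ and convex disturbance sets; nonlinear models have order $n\geqslant3$.\label{tab:results}}
\begin{tabular}{ll|cc}
\hline
model & controller & lower bound & upper bound\\\hline
linear & any causal & $\rho_{1/2}$ & $\sqrt n\,\Lambda^{3/4}\rho_{1/2}$\\
linear & multi-rate & $\rho_{2/5}$ & --\\
nonlinear & any causal & $\rho_{1/3}$ & $\rho_{1/3}$\\\hline
\end{tabular}
\end{table}

The proofs draw on several earlier ideas. Steering a simulated model towards the plant is the control with a guide of \citet{krasovskii1988}, and our nonlinear estimate adapts their extremal shift argument. Initialising MPC away from the measured state is also familiar \citep{mayne2005,dejong2024}. In the language of \citet{girard2007}, we bound a simulation distance by a distance between reachable sets, reversing the usual direction. The linear bound uses the min-max step of the alternating sums of \citet{pontryagin1967} and a Gaussian backward induction in the spirit of \citet{banaszczyk1998}. Its key estimate is an elementary relative of the rolling ball lemma in \citet{schuett1990} and of the contact set estimates in \citet{savin2007}. That bounded errors can have a cumulative effect is known in pursuit problems \citep{rote2003} and for gradient flows with a rotating kink \citep{sharifnassab2019}, a mechanism shared by our linear examples.

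Section~\ref{sec:problem} defines the margins, and Section~\ref{sec:single} reviews the single-step bound and introduces filters. Section~\ref{sec:filters} constructs filters for nonlinear and linear models, and Section~\ref{sec:mpc} uses them in MPC. Section~\ref{sec:examples} gives the lower bounds and Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}
We consider an unknown plant with state $x\in\R^n$,
\begin{equation}\label{eq:plant}
x_{k+1}=g(x_k,u_k)+\omega_k,\qquad u_k=\kappa(x_k)+v_k,
\end{equation}
and constraints $x_k\in\X$, $u_k\in\U$. Here $g$ is continuous, $\omega_k$ lies in a compact set, $\kappa$ is a fixed feedback law, and the controller chooses $v_k\in\V$. We write $|\cdot|$ for the Euclidean norm, $\B$ for its closed unit ball, and $\oplus$ for Minkowski addition.

The plant is known through set-valued predictors $\X_i(x,v_{0:i-1})$, $i=1,\ldots,N$. Typically $\X_i=\{\bar f_i(x,v_{0:i-1})\}\oplus\W_i$, but we require no particular form, regularity or nesting.

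\begin{assum}\label{as:valid}
Along every trajectory of \eqref{eq:plant} we have $x_{k+i}\in\X_i(x_k,v_{k:k+i-1})$ whenever $x_k\in\X$ and $1\leqslant i\leqslant N$.
\end{assum}

This is the validity assumption of \citet{steffen2026}. Any plant satisfying it is called \emph{compatible} with the predictors. To measure the accuracy of the predictors we use a \emph{reference model}
\begin{equation}\label{eq:model}
z_{k+1}=F(z_k,v_k)+d_k,\qquad d_k\in\D .
\end{equation}
Let $\Reach_i(x,v_{0:i-1})$ be the set of states that \eqref{eq:model} can reach from $x$ in $i$ steps with inputs $v_{0:i-1}$.

\begin{assum}\label{as:reference}
There are an integer $\tau$ with $2\leqslant\tau\leqslant N$ and numbers $\delta$, $\eps$ with $0<\eps\leqslant\Delta:=\tau\delta$ such that:\\
(i) $\D$ is nonempty and compact, with diameter at most $\delta$;\\
(ii) $|F(x,v)-F(x',v)|\leqslant\lambda|x-x'|$ for all $x,x'\in\R^n$ and $v\in\V$, where $\lambda=1-1/\tau$;\\
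(iii) for all $x\in\X$, $1\leqslant i\leqslant N$ and $v_{0:i-1}\in\V^i$,
\begin{equation}\label{eq:tight}
\X_i(x,v_{0:i-1})\subseteq\Reach_i(x,v_{0:i-1})\oplus\eps\B .
\end{equation}
\end{assum}

The model is called \emph{linear} if $F(z,v)=Az+Bv$ and $\D$ is convex. We will use repeatedly that $\lambda^\tau\leqslant1/2$, that $\Reach_i$ has diameter at most $i\delta$, and that $\eps\leqslant\rho_\alpha\leqslant\tau\eps$.

\begin{rem}
If the reference model is the prestabilised plant itself, then $\eps$ is the conservatism of the predicted tubes. It may also be a surrogate fitted to the predictors, since \eqref{eq:tight} does not involve $g$. The plant need not then be contractive, and it may be nonlinear when the model is linear. A change of coordinates allows $|\cdot|$ to be any quadratic norm, so every stable linear model satisfies (ii) for some $\tau$.
\end{rem}

An \emph{instance} consists of a model and predictors satisfying Assumption~\ref{as:reference} with $\X=\R^n$, a set $\Z\subseteq\R^n$, and a state $z_0$ from which some causal state feedback with values in $\V$ keeps \eqref{eq:model} in $\Z$ for all disturbances.

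\begin{defn}\label{def:margin}
The \emph{margin} of an instance is the infimum of those $r$ for which a single causal controller with values in $\V$ ensures
\begin{equation}\label{eq:goal}
x_k\in\Z\oplus r\B\quad\text{for all }k\geqslant0
\end{equation}
from $x_0=z_0$, for all compatible plants and all their disturbances.
\end{defn}

Such a controller may be nonlinear, time-varying and adaptive, with unlimited memory. The next definition describes the information used by the schemes of \citet{terzi2022} and \citet{saccani2023}.

\begin{defn}\label{def:multirate}
A \emph{multi-rate controller} of period $p\leqslant N$ chooses $v_{jp},\ldots,v_{jp+p-1}\in\V$ from $x_0,\ldots,x_{jp}$. It certifies $r$ if \eqref{eq:goal} holds for every closed-loop sequence with $x_0=z_0$ and
\[
x_{jp+i}\in\X_i(x_{jp},v_{jp:jp+i-1}),\quad j\geqslant0,\ 1\leqslant i\leqslant p .
\]
The \emph{multi-rate margin} is the infimum of the certified values of $r$ over all periods and all such controllers.
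\end{defn}

\section{Margins with single-step predictors}\label{sec:single}
We obtain upper bounds by explaining the measurements with a trajectory of the reference model. A \emph{filter} starts \eqref{eq:model} at $z_0=x_0$, drives it with the plant's inputs $v_k$, and chooses $d_k\in\D$ after measuring $x_{k+1}$. A record $(x_{0:t},v_{0:t-1})$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
x_{k+i}\in\Reach_i(x_k,v_{k:k+i-1})\oplus\eps\B
\end{equation}
whenever $k\geqslant0$, $1\leqslant i\leqslant N$ and $k+i\leqslant t$. The filter has \emph{radius} $r$ if $|x_t-z_t|\leqslant r$ for every $t$ and every admissible record. The difficulty is that \eqref{eq:admissible} provides a different explanation for each time window, and only after the window has ended.

The simplest filter is the projection
\begin{equation}\label{eq:projection}
d_k\in\argmin_{d\in\D}\,|x_{k+1}-F(z_k,v_k)-d| .
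\end{equation}
Condition \eqref{eq:admissible} with $i=1$ gives $|x_{k+1}-z_{k+1}|\leqslant\lambda|x_k-z_k|+\eps$, so this filter has radius $\tau\eps$.

The same margin can be forced by a terminal set that is invariant for the one-step predictor, even when multi-step predictors are used along the horizon. Take $n=1$, $F(z,v)=\lambda z$, $\D=\{0\}$ and $\X_i=\{\lambda^ix\}\oplus\eps\B$. The closure of every nonempty set that is invariant for $\X_1$ contains $\pm\tau\eps$. Yet compatible plants satisfy $|x_{k+\tau}|\leqslant|x_k|/2+\eps$, and from $x_0=0$ they never leave $[-2\eps,2\eps]$.

\section{Filtering with multi-step predictors}\label{sec:filters}
Assumption~\ref{as:reference} holds throughout this section.

\subsection{Nonlinear reference models}
The longer predictors improve the bound for \eqref{eq:projection}, although that filter never evaluates them.

\begin{prop}\label{prop:nonlinear}
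The projection filter has radius $12\rho_{1/3}$.
\end{prop}

\begin{pf}
Let $r_k=|x_k-z_k|$ and $S_i=\sum_{j=1}^{i-1}2\delta(\eps+j\delta)$, so that $S_i\leqslant(\eps+i\delta)^2$. We first show that
\begin{equation}\label{eq:recursion}
r_{k+i}\leqslant\eps+\bigl(\lambda^{2i}r_k^2+S_i\bigr)^{1/2},\qquad 1\leqslant i\leqslant N .
\end{equation}
Shift time so that $k=0$. By \eqref{eq:admissible} there is a trajectory $y_{j+1}=F(y_j,v_j)+d_j'$, $d'_j\in\D$, with $y_0=x_0$ and $|y_i-x_i|\leqslant\eps$. Condition \eqref{eq:admissible} for the shorter windows gives $|y_j-x_j|\leqslant\eps+j\delta$. Put $z_j'=F(z_{j-1},v_{j-1})+d'_{j-1}$. Then $|z_j'-z_j|\leqslant\delta$ and
\[
|y_j-z_j'|\leqslant\lambda|y_{j-1}-z_{j-1}|,\qquad |x_j-z_j|\leqslant|x_j-z_j'| .
\]
The identity
\begin{multline*}
|y_j-z_j|^2-|y_j-z_j'|^2=|x_j-z_j|^2-|x_j-z_j'|^2\\+2\langle y_j-x_j,z_j'-z_j\rangle
\end{multline*}
therefore yields
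\[
|y_j-z_j|^2\leqslant\lambda^2|y_{j-1}-z_{j-1}|^2+2\delta(\eps+j\delta).
\]
Apply this for $j=1,\ldots,i-1$. Since $r_i\leqslant|x_i-z_i'|\leqslant\eps+\lambda|y_{i-1}-z_{i-1}|$, we obtain \eqref{eq:recursion}.

Write $\rho=\rho_{1/3}$. The case $\rho=\tau\eps$ was settled in Section~\ref{sec:single}, so assume $\rho^3=\eps\Delta^2$. Let $p=\lceil\tau\eps/\rho\rceil\leqslant\tau$ and $\mu=\lambda^p$, and set
\[
a=\frac{\eps}{1-\mu},\qquad b=\Bigl(\frac{S_p}{1-\mu^2}\Bigr)^{1/2}.
\]
If $r_k\leqslant a+b$, then \eqref{eq:recursion} gives
\[
r_{k+p}\leqslant\eps+\mu a+(\mu^2b^2+S_p)^{1/2}=a+b .
\]
Hence $r_k\leqslant a+b$ at multiples of $p$, and $r_k\leqslant2(a+b)$ in between, again by \eqref{eq:recursion}. Finally $1-\mu^2\geqslant1-\mu\geqslant p/(2\tau)$ and $\tau\eps/\rho\leqslant p\leqslant2\tau\eps/\rho$, so
\[
a+b\leqslant\frac{4\tau\eps}{p}+\delta\sqrt{2\tau p}\leqslant4\rho+2\Delta\sqrt{\eps/\rho}=6\rho ,
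\]
as required.\qed
\end{pf}

\subsection{When waiting costs nothing}
The proof above pays for a delayed reaction in every block of $p$ steps. For linear models most of this cost can be avoided. Given a convex function $\Phi:\R^n\to\R$ and a nonempty compact set $K$, define
\begin{equation}\label{eq:open}
(\Op_K\Phi)(e)=\min_{d\in K}\max_{w\in K}\Phi(e+w-d).
\end{equation}
This is the cost, starting from the error $e$, of choosing $d$ before $w$ is known. Taking $w=d$ shows that $\Op_K\Phi\geqslant\Phi$. The next lemma says that equality holds at most points. From now on $G$ is a centred Gaussian vector with covariance $R^2I$, where $R>0$ will be chosen later. It serves only for the analysis, and the filter is deterministic.

\begin{lem}\label{lem:contact}
If $K$ has diameter at most $a$, then
\[
\Prob\{(\Op_K\Phi)(G)>\Phi(G)\}\leqslant\sqrt n\,a/R .
\]
\end{lem}

\begin{pf}
We may assume $a\leqslant R$. Suppose first that $K$ is finite, and translate it so that $0\in K$, which does not change $\Op_K$. Order its elements, let $w(y)$ be the first maximiser of $\Phi(y+w)$ over $w\in K$, and put $T(y)=y+w(y)$. The choice $d=w(y)$ in \eqref{eq:open} shows that $\Op_K\Phi=\Phi$ at $T(y)$.

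The map $T$ is injective. Indeed, let $T(y)=T(y')=e$, $w=w(y)$ and $w'=w(y')$. The points $y+w'$ and $y'+w$ have midpoint $e$, and $\Phi$ is at most $\Phi(e)$ at each of them. By convexity it equals $\Phi(e)$ at each. So $w$ and $w'$ are both maximisers at $y$ and at $y'$, which forces $w=w'$ and $y=y'$.

Since $T$ is injective and is a translation on each of finitely many Borel sets, $\Prob\{G\in T(\R^n)\}=\int\varphi(T(y))\,dy$, where $\varphi$ is the density of $G$. Let $h(y)=\max_{w\in K}\langle y,w\rangle$. The integral equals
\[
\Ex\exp\Bigl(-\frac{2\langle G,w(G)\rangle+|w(G)|^2}{2R^2}\Bigr),
\]
which is at least $1-\Ex h(G)/R^2-a^2/(2R^2)$. From $h(y)+h(-y)\leqslant a|y|$ and $\Ex|G|\leqslant R\sqrt n$ we get $\Ex h(G)\leqslant aR\sqrt n/2$. This proves the bound for finite $K$.

In general, choose finite sets $K_j\subseteq K$ converging to $K$ in the Hausdorff metric. Then $\Op_{K_j}\Phi\to\Op_K\Phi$ pointwise, and Fatou's lemma completes the proof.\qed
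\end{pf}

\subsection{Dyadic filtering algorithm}
Consider the following game on a block of $p=2^Lq$ steps, where $(q-1)\delta\leqslant\eps$. Compact convex sets $K_0,\ldots,K_{p-1}$ of diameter at most $\delta$ are known in advance. At step $j$ a vector $\tilde w_j$ is revealed, and we then choose $\tilde d_j\in K_j$. For an interval $I$ of steps, let $\tilde w_I$, $\tilde d_I$ and $K_I$ denote sums over $I$. The opponent must respect
\begin{equation}\label{eq:windows}
\tilde w_I\in K_I\oplus\eps\B\quad\text{for every interval }I .
\end{equation}

Halving the block $L$ times produces the \emph{dyadic} intervals. Let $\mathcal C$ be the class of convex $1$-Lipschitz functions on $\R^n$. For $\Phi\in\mathcal C$, put $\Sp_I\Phi=\Phi$ if $I$ has length $q$. For a longer dyadic interval with first half $I'$ and second half $I''$, put
\begin{gather}
\Psi_1=\Op_{K_I}\Phi,\qquad\Psi_2=\Sp_{I'}\Sp_{I''}\Phi+2\eps,\nonumber\\
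(\Sp_I\Phi)(e)=\inf\bigl\{\alpha\Psi_1(e^{1})+(1-\alpha)\Psi_2(e^{2})\bigr\},\label{eq:envelope}
\end{gather}
where the infimum is over all $\alpha\in[0,1]$ and $e^1,e^2$ with $e=\alpha e^1+(1-\alpha)e^2$. Thus $\Psi_1$ relies on one long predictor, $\Psi_2$ pays for a restart at the midpoint, and $\Sp_I\Phi$ is the convex envelope of $\min\{\Psi_1,\Psi_2\}$.

By induction on the length of $I$, the functions $\Psi_1$, $\Psi_2$ and $\Sp_I\Phi$ belong to $\mathcal C$ and are bounded below by $\Phi$. Here $\Psi_1$ is convex because it is a partial minimum of a jointly convex function over a convex set, and \eqref{eq:envelope} is $1$-Lipschitz because $e^1$ and $e^2$ can be translated together. We write $\Sp$ for the operator of the whole block. Algorithm~\ref{alg:dyadic} is the corresponding strategy.

{\setlength{\algomargin}{1.5em}
\begin{algorithm2e}
\caption{Dyadic rule $\mathrm{Track}(I,\Phi,e)$}\label{alg:dyadic}
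\DontPrintSemicolon
\eIf{$I$ \textnormal{has length} $q$}{
choose the first $q-1$ moves arbitrarily, and the last to minimise $|\tilde w_I-\tilde d_I|$\;}{
find $\alpha,e^1,e^2$ attaining \eqref{eq:envelope} to within $\eta=\eps/2^L$\;
fix moves $\tilde d^1_j\in K_j$, $j\in I$, whose sum attains the minimum in $(\Op_{K_I}\Phi)(e^1)$\;
generate moves $\tilde d^2_j$ online by $\mathrm{Track}(I',\Sp_{I''}\Phi,e^2)$ followed by $\mathrm{Track}(I'',\Phi,e^2+\tilde w_{I'}-\tilde d^2_{I'})$\;
at each step $j\in I$ play $\tilde d_j=\alpha\tilde d^1_j+(1-\alpha)\tilde d^2_j$\;}
\end{algorithm2e}}

\begin{lem}\label{lem:block}
Let $\Phi\in\mathcal C$ and let $I$ be the whole block. Under \eqref{eq:windows}, Algorithm~\ref{alg:dyadic} ensures
\begin{equation}\label{eq:block_value}
\Phi(e+\tilde w_I-\tilde d_I)\leqslant(\Sp\Phi)(e)+3\eps .
\end{equation}
Moreover
\begin{equation}\label{eq:block_mean}
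\Ex(\Sp\Phi)(G)\leqslant\Ex\Phi(G)+2\eps L\sqrt n\,p\delta/R .
\end{equation}
\end{lem}

\begin{pf}
We show by induction on $l$ that, for every $\Phi\in\mathcal C$ and every dyadic interval of length $|I|=2^lq$,
\begin{align*}
\Phi(e+\tilde w_I-\tilde d_I)&\leqslant(\Sp_I\Phi)(e)+2\eps+(2^l-1)\eta,\\
\Ex(\Sp_I\Phi)(G)&\leqslant\Ex\Phi(G)+2\eps l\sqrt n\,|I|\delta/R .
\end{align*}
For $l=0$, condition \eqref{eq:windows} shows that the last move achieves $|\tilde w_I-\tilde d_I|\leqslant(q-1)\delta+\eps\leqslant2\eps$, so both claims hold.

Let $l\geqslant1$. By \eqref{eq:windows} and two uses of the induction hypothesis,
\begin{align*}
\Phi(e^1+\tilde w_I-\tilde d^1_I)&\leqslant\Psi_1(e^1)+\eps,\\
\Phi(e^2+\tilde w_I-\tilde d^2_I)&\leqslant\Psi_2(e^2)+2\eps+(2^l-2)\eta .
\end{align*}
The mixed moves lie in the convex sets $K_j$, and the first claim follows from the convexity of $\Phi$.

For the second claim let $\Psi=\Sp_{I'}\Sp_{I''}\Phi$. We have $\Sp_I\Phi\leqslant\Psi+2\eps$ everywhere, and $\Sp_I\Phi\leqslant\Phi\leqslant\Psi$ wherever $\Op_{K_I}\Phi=\Phi$. The set $K_I$ has diameter at most $|I|\delta$, so Lemma~\ref{lem:contact} gives
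\[
\Ex(\Sp_I\Phi)(G)\leqslant\Ex\Psi(G)+2\eps\sqrt n\,|I|\delta/R .
\]
Applying the induction hypothesis to $I'$ and $I''$ proves the claim.\qed
\end{pf}

\begin{prop}\label{prop:linear}
Every linear reference model has a filter of radius $66\sqrt n\,\Lambda^{3/4}\rho_{1/2}$.
\end{prop}

\begin{pf}
Write $\rho=\rho_{1/2}$. If $\rho=\tau\eps$, use the projection filter. Otherwise $\rho=\sqrt{\eps\Delta}$ and $1<\rho/\delta=\tau\eps/\rho\leqslant\tau$. Let $q=\max\{1,\lfloor\eps/\delta\rfloor\}$, so that $\eps/(2\delta)\leqslant q\leqslant\rho/\delta$. Let $L\geqslant0$ be the largest integer with $p=2^Lq\leqslant\rho/\delta$, and let $M=\lceil\tau/p\rceil$. Then $2^L\leqslant2\rho/\eps$ and $M\leqslant3\rho/\eps$. Consequently
\begin{equation}\label{eq:parameters}
L\leqslant\Lambda,\qquad\ln M\leqslant9\Lambda/8,\qquad\tau\leqslant Mp\leqslant2\tau .
\end{equation}

\emph{Reduction to the block game.} Put $w_k=x_{k+1}-Ax_k-Bv_k$. The error $e_k=x_k-z_k$ obeys $e_{k+1}=Ae_k+w_k-d_k$, and \eqref{eq:admissible} reads
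\begin{equation}\label{eq:residual}
\sum_{j=0}^{i-1}A^{i-1-j}w_{k+j}\in\bigoplus_{j=0}^{i-1}A^{i-1-j}\D\oplus\eps\B .
\end{equation}
On a block starting at time $k$, set $K_j=A^{p-1-j}\D$ and $\tilde w_j=A^{p-1-j}w_{k+j}$. Since $\|A\|\leqslant1$, multiplying \eqref{eq:residual} by powers of $A$ gives \eqref{eq:windows}. Each move $\tilde d_j\in K_j$ equals $A^{p-1-j}d_{k+j}$ for some $d_{k+j}\in\D$, which the filter selects. Then $e_{k+p}=A^pe_k+\sum_j(\tilde w_j-\tilde d_j)$. Inside the block, \eqref{eq:residual} gives, for any choice of moves,
\begin{equation}\label{eq:inside}
|e_{k+i}|\leqslant|e_k|+p\delta+\eps\leqslant|e_k|+2\rho .
\end{equation}

\emph{The first $M$ blocks.} Choose $R=\rho\Lambda^{1/4}$ and $b=3R\sqrt\Lambda$. Define functions in $\mathcal C$ by $\Phi_M(e)=|e|$ and, for $m=M-1,\ldots,0$,
\begin{align*}
\Theta_m(e)&=(\Sp\Phi_{m+1})(A^pe)+3\eps,\\
\Phi_m(e)&=\max\{|e|-b,\ \Theta_m(e)\}.
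\end{align*}
On block $m$, run Algorithm~\ref{alg:dyadic} with the function $\Phi_{m+1}$ and the point $A^pe_{mp}$. By \eqref{eq:block_value}, $\Phi_m(e_{mp})$ is nonincreasing in $m$. Since $e_0=0$, Jensen's inequality gives
\begin{equation}\label{eq:boundary}
|e_{mp}|\leqslant b+\Phi_0(0)\leqslant b+\Ex\Phi_0(G),\quad0\leqslant m\leqslant M .
\end{equation}

Let $\gamma=3\eps+2\eps L\sqrt n\,p\delta/R$. We claim that
\begin{equation}\label{eq:means}
\Ex\Phi_m(G)\leqslant\beta_m:=R\sqrt n+(M-m)(\gamma+3R/M).
\end{equation}
This holds for $m=M$; assume it for $m+1$. The vector $G$ has the same law as $A^pG+G'$, where $G'$ is an independent centred Gaussian vector with covariance $R^2(I-A^p(A^p)^\top)$. Jensen's inequality and \eqref{eq:block_mean} therefore give
\[
\Ex\Theta_m(G)\leqslant\Ex(\Sp\Phi_{m+1})(G)+3\eps\leqslant\beta_{m+1}+\gamma .
\]
Add a nonnegative constant to $\Theta_m$ to obtain $\bar\Theta$ with $\Ex\bar\Theta(G)=\beta_{m+1}+\gamma\geqslant R\sqrt n$. Then $Y=|G|-\bar\Theta(G)$ is a $2$-Lipschitz function of $G$ with $\Ex Y\leqslant0$.

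The Gaussian concentration inequality \citep[Theorem~5.6]{boucheron2013} states that a $c$-Lipschitz function of $G$ exceeds its mean by $t>0$ with probability at most $\exp(-t^2/(2c^2R^2))$. With \eqref{eq:parameters} it yields
\begin{align*}
\Ex(Y-b)_+&\leqslant\int_b^\infty\exp\bigl(-t^2/(8R^2)\bigr)\,dt\\
&\leqslant\sqrt{2\pi}\,R\exp(-9\Lambda/8)\leqslant3R/M .
\end{align*}
Since $\Phi_m(G)\leqslant\bar\Theta(G)+(Y-b)_+$, this proves \eqref{eq:means}.

We have $M\gamma\leqslant9\rho+4\Lambda\sqrt n\,\rho^2/R$. Combining \eqref{eq:inside}--\eqref{eq:means}, for $0\leqslant k\leqslant Mp$,
\[
|e_k|\leqslant b+R\sqrt n+3R+M\gamma+2\rho\leqslant r_0,
\]
where $r_0=22\sqrt n\,\Lambda^{3/4}\rho$.

\emph{All later times.} Restart the construction every $Mp$ steps as though the error were zero. This is legitimate because \eqref{eq:residual} does not involve $z$. By linearity, the true error is the error of the restarted filter plus the free response from the last restart. As $\|A^{Mp}\|\leqslant1/2$, it is at most $2r_0$ at restarts and at most $3r_0$ at all times.\qed
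\end{pf}

\begin{rem}
At each step Algorithm~\ref{alg:dyadic} mixes the rule for the shortest interval with at most $L$ open-loop plans, one for each longer dyadic interval containing that step. It thus relies on several overlapping predictors at once. Predictor substitution also keeps old predictions in use, but selects one of them for each future time.
\end{rem}

\section{Multi-step MPC with a filtered state}\label{sec:mpc}
A filter of radius $r$ allows the receding horizon optimal control problem (RHOCP) to be posed entirely for the reference model, whose tubes are nested.

\begin{assum}\label{as:controller}
A causal controller for \eqref{eq:model} is given, such as a robust MPC law. For all $z_0$ in a set $\Z_0$ and all disturbances in $\D$, it is defined at every step and returns $v_k\in\V$ with
\[
\{z_k\}\oplus r\B\subseteq\X,\qquad\kappa(\{z_k\}\oplus r\B)\oplus\{v_k\}\subseteq\U .
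\]
\end{assum}

Any recursively feasible tube, disturbance feedback or min-max formulation with these tightened constraints qualifies. Its horizon can be fixed, and its terminal ingredients are designed for $\D$ and not for the one-step error set $\W_1$.

{\setlength{\algomargin}{1.5em}
\begin{algorithm2e}
\caption{Multi-step MPC at time $k$}\label{alg:mpc}
\DontPrintSemicolon
measure $x_k$\;
if $k=0$, set $z_0\gets x_0$; otherwise obtain $d_{k-1}$ from the filter and set $z_k\gets F(z_{k-1},v_{k-1})+d_{k-1}$\;
obtain $v_k$ from the controller of Assumption~\ref{as:controller} applied to $z$\;
apply $u_k\gets\kappa(x_k)+v_k$\;
\end{algorithm2e}}

\begin{thm}\label{thm:mpc}
Let Assumptions~\ref{as:valid}, \ref{as:reference} and~\ref{as:controller} hold, with $r$ and the filter given by Proposition~\ref{prop:nonlinear} or, for a linear model, by Proposition~\ref{prop:linear}. If $x_0\in\Z_0$, then Algorithm~\ref{alg:mpc} is feasible at every step, and
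\[
|x_k-z_k|\leqslant r,\quad x_k\in\X,\quad u_k\in\U\qquad\text{for all }k\geqslant0 .
\]
If the reference closed loop satisfies $|z_k|\leqslant\beta(|z_0|,k)+\bar r$ for all disturbances, then $|x_k|\leqslant\beta(|x_0|,k)+\bar r+r$. If its asymptotic average of a stage cost $\ell\geqslant0$ is always at most $\sigma^2$, and $\sqrt{\ell(\cdot,v)}$ is $c_\ell$-Lipschitz for each $v$, then
\[
\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\ell(x_k,v_k)\leqslant(\sigma+c_\ell r)^2 .
\]
\end{thm}

\begin{pf}
The filter always selects $d_k\in\D$, so $(z,v)$ is a closed-loop trajectory of the reference model. Feasibility follows from Assumption~\ref{as:controller}, as does $x_0=z_0\in\X$. Suppose $x_0,\ldots,x_{t-1}\in\X$. By Assumption~\ref{as:valid} and \eqref{eq:tight}, the record up to time $t$ is admissible. Hence $|x_t-z_t|\leqslant r$, and Assumption~\ref{as:controller} gives $x_t\in\X$ and $u_t\in\U$. The last two assertions follow from the triangle inequality and Minkowski's inequality.\qed
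\end{pf}

\begin{cor}\label{cor:upper}
Every instance has margin at most $12\rho_{1/3}$. Every linear instance of order $n$ has margin at most $66\sqrt n\,\Lambda^{3/4}\rho_{1/2}$.
\end{cor}

\begin{pf}
Use Algorithm~\ref{alg:mpc} with a controller that keeps the reference model in $\Z$. Every record of a compatible plant is admissible, so $z_k\in\Z$ and $|x_k-z_k|\leqslant r$ for all $k$.\qed
\end{pf}

\section{Examples and lower bounds}\label{sec:examples}
We now show that neither exponent in Corollary~\ref{cor:upper} can be improved, and that multi-rate control cannot achieve the linear one. In every example $\kappa=0$, $z_0=0$ and
\[
\X_i=\Reach_i\oplus\eps\B\qquad\text{for all }i\geqslant1 .
\]
The reference model is therefore itself compatible, and the horizon $N$ may be arbitrarily long.

Let $\be_1,\be_2$ be the first two coordinate vectors. Both linear examples use the damped oscillator
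\begin{equation}\label{eq:oscillator}
\begin{gathered}
F(z,v)=A(z+v\be_1),\qquad A=\lambda O,\\
\V=[-a,a],\qquad\D=\Z=[-a,a]\be_1,
\end{gathered}
\end{equation}
where $O$ is the rotation of $\R^2$ through an angle $\theta$ and $2a\leqslant\delta$. The feedback $v=-\be_1^\top z$ keeps the state in $\Z$. The predictors have the usual form $\{\bar f_i\}\oplus\W_i$, with $\bar f_i$ linear.

The nonlinear example has state $(\xi,\zeta)\in\R^2\times\R$ and dynamics
\begin{equation}\label{eq:rectifier}
\begin{aligned}
\xi_{k+1}&=\alpha\xi_k+v_k+d_k,\qquad v_k,d_k\in[-a,a]^2,\\
\zeta_{k+1}&=\lambda^2\zeta_k+\gamma\min\{\|\xi_k\|_\infty,b\}.
\end{aligned}
\end{equation}
One may think of $\zeta$ as heat generated by a vibration $\xi$. Feedback can suppress the vibration. Open-loop predictions must allow for it, and so they cannot exclude a permanent heat source.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every integer $\tau\geqslant2$ and all $0<\eps\leqslant\Delta$:\\
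(a) some linear instance of order $2$ has margin at least $c\rho_{1/2}$;\\
(b) some linear instance of order $2$ has multi-rate margin at least $c\rho_{2/5}$;\\
(c) some instance of order $3$ has margin at least $c\rho_{1/3}$.
\end{thm}

\begin{pf}
For (a), write $\rho=\rho_{1/2}$ and use \eqref{eq:oscillator} with
\[
\theta=\frac\pi\tau,\qquad a=\frac{\rho^2}{1000\tau\eps},\qquad\text{and put }\eta=\frac{\rho}{50\tau}.
\]
Then $a\leqslant\min\{\delta,\rho\}/1000$. Consider the plant with the same matrices and the disturbance set $\mathrm{co}\{\pm a\be_1,\pm\eta\be_2\}$. In the unit direction with angle $\phi_0$, the support function of its $i$-step reachable set exceeds that of $\Reach_i$ by
\[
\sum_{j=0}^{i-1}\lambda^j\bigl(\eta|\sin\phi_j|-a|\cos\phi_j|\bigr)_+,\qquad\phi_j=\phi_0-j\theta .
\]
Each bracket is at most $\eta$, and vanishes unless $\phi_j$ is within $\eta/a$ of $\pi/2$ modulo $\pi$. Any $\tau$ consecutive angles are equally spaced modulo $\pi$, so at most $1+\eta\tau/a$ of them contribute. Since $\lambda^\tau\leqslant1/2$, the sum is at most
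\[
2\eta(1+\eta\tau/a)\leqslant\eps/25+4\eps/5<\eps .
\]
This plant is therefore compatible.

Let its disturbance be $\eta\be_2$ at every step, and suppose a controller achieves \eqref{eq:goal}. Then $y_k=x_k+v_k\be_1$ satisfies $|y_k|\leqslant r+2a$. As $\|A-I\|\leqslant(1+\pi)/\tau$,
\begin{align*}
\be_2^\top(x_{k+1}-x_k)&=\eta+\be_2^\top(A-I)y_k\\&\geqslant\eta-(1+\pi)(r+2a)/\tau .
\end{align*}
The state is bounded, so the right side cannot be positive. Hence $r\geqslant\tau\eta/(1+\pi)-2a\geqslant\rho/400$.

For (b) and (c), first consider the instance $F=0$, $\D=\Z=\{0\}$, of any order. Both of its margins are at least $\eps$, because the plant $x_{k+1}=\eps\be_1$ is compatible. It therefore suffices to treat the cases in which $\rho_{2/5}/\eps$ and $\rho_{1/3}/\eps$, respectively, exceed an absolute constant. This is done in Appendices~\ref{app:multirate} and~\ref{app:nonlinear}.\qed
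\end{pf}

The examples extend to higher orders by adding coordinates that are mapped to zero. In (a), two linear plants with the same matrices have tubes within $\eps$ of each other at every horizon. Feedback holds one of them in $\Z$, and no controller holds the other closer than $\rho_{1/2}/400$ to $\Z$.

On the instance in (b), if $\tau\geqslant(\Delta/\eps)^{3/5}$, Algorithm~\ref{alg:mpc} improves on every multi-rate controller by a factor of order at least $(\Delta/\eps)^{1/10}\Lambda^{-3/4}$. When $\tau=(\Delta/\eps)^{3/5}$, no choice of period improves on the single-step margin $\tau\eps$ by more than a constant factor.

\section{Conclusions and future directions}\label{sec:conclusion}
For predictors that lie within $\eps$ of the tubes of a contractive model, the worst-case margin needed to match robust feedback follows a cube-root law in general. For linear models of fixed order with convex disturbance sets it follows a square-root law, up to a logarithmic factor. Both laws are attained by filtering the state supplied to an ordinary robust MPC law, and multi-rate control cannot attain the second.

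Several limitations remain. The lower bounds are worst-case statements with unoptimised constants, and particular plants may need much smaller margins. We have not determined whether the factor $\sqrt n\,\Lambda^{3/4}$ can be reduced. The projection filter is inexpensive when $\D$ is convex, but the dyadic filter requires an offline recursion over convex functions on $\R^n$, for which we give no efficient implementation. Finding one, and treating contraction in state-dependent metrics, are natural next steps.

\appendix
\section{Details of the examples}

\subsection{The multi-rate lower bound}\label{app:multirate}
Write $\rho=\rho_{2/5}$ and put
\[
m=\lceil\tau\eps/\rho\rceil\leqslant2\tau\eps/\rho,\qquad\nu=\bigl\lfloor(\tau/(52m))^{1/3}\bigr\rfloor .
\]
Since $\tau/m\geqslant\rho/(2\eps)$, we may assume $\nu\geqslant48$. Use the oscillator \eqref{eq:oscillator} with
\[
P=26m\nu,\qquad\theta=\pi/P,\qquad a=\rho/(16m\nu).
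\]
Then $a\leqslant\rho/768$. Also $8m\nu\geqslant m^{2/3}\tau^{1/3}\geqslant\tau(\eps/\rho)^{2/3}$, so $2a\leqslant\rho^{5/3}\eps^{-2/3}/\tau\leqslant\delta$, as required.

Suppose a controller of period $p$ certifies $r$. Let $y_k=x_k+v_k\be_1$, so that $|y_0|\leqslant a$ and $|y_\tau|\leqslant r+2a$. If $x_k=Ay_{k-1}+s_k\be_1$ with $|s_k|\leqslant a$, then
\begin{equation}\label{eq:expansion}
y_\tau=A^\tau y_0+\sum_{k=1}^{\tau}\lambda^{\tau-k}(s_k+v_k)b_k,
\end{equation}
where $b_k=O^{\tau-k}\be_1$. All the weights $\lambda^{\tau-k}$ are at least $1/3$.

\emph{Case 1: $p\leqslant m$.} Fix a unit vector $\chi$ and take $s_k=a\sgn\langle\chi,b_k\rangle$. Every term of the sum in \eqref{eq:expansion} then has a nonnegative inner product with $\chi$. In addition, add $\eps O^{k-\tau}\chi$ to $x_k$ whenever $k$ is a positive multiple of $p$, as Definition~\ref{def:multirate} permits. This gives
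\[
\langle\chi,y_\tau\rangle\geqslant\frac\eps3\Bigl\lfloor\frac\tau p\Bigr\rfloor-a\geqslant\frac{\tau\eps}{6m}-a\geqslant\frac{\rho}{12}-a .
\]
Hence $r\geqslant\rho/12-3a\geqslant\rho/256$.

\emph{Case 2: $p>m$.} Here we use only disturbances from $\D$. Since $2P\nu^2\leqslant\tau$, the steps $1,\ldots,\tau$ contain $\nu^2$ consecutive rounds of $2P$ steps. Let $\sigma_1,\ldots,\sigma_{\nu^2}$ be independent uniform signs and let $\chi_0$ be a unit vector. Define
\[
\chi_l=\chi_{l-1}+\sigma_l\,t_l/\nu,
\]
where $t_l$ is the unit vector obtained by rotating $\chi_{l-1}/|\chi_{l-1}|$ through $\pi/2$. Then $|\chi_l|^2=1+l/\nu^2\leqslant2$.

During the first $P$ steps of round $l$, the lines spanned by the $b_k$ are equally spaced, so one of them is within an angle $\theta$ of the line spanned by $t_l$. For the $2m$ steps starting at the first such step, this angle is at most $2m\theta\leqslant1/(4\nu)$. These steps lie in round $l$. As $p>m$, they include a run of $m$ consecutive steps containing no multiple of $p$. Let $I_l$ be the first such run. Its position depends only on $\sigma_1,\ldots,\sigma_{l-1}$.

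Let $\chi(k)$ start at $\chi_0$ and switch to $\chi_l$ at the first step of $I_l$. This process is a martingale. Take $s_k=a\sgn\langle\chi(k),b_k\rangle$. Then $s_k$ and $v_k$ depend only on the signs revealed by step $k$, and
\[
H_k:=(s_k+v_k)\langle\chi(k),b_k\rangle\geqslant0 .
\]
By \eqref{eq:expansion} and the martingale property,
\[
\Ex\langle\chi(\tau),y_\tau\rangle\geqslant\frac13\,\Ex\sum_{k=1}^\tau H_k-\sqrt2\,a .
\]
For $k\in I_l$, the input $v_k$ was fixed before $I_l$ began, so it does not depend on $\sigma_l$. Given the earlier signs, the mean of $H_k$ over $\sigma_l$ is therefore at least
\begin{multline*}
\frac a\nu|\langle t_l,b_k\rangle|-a|\langle\chi_{l-1},b_k\rangle|\\
\geqslant\frac a\nu\Bigl(\cos\frac14-\frac{\sqrt2}4\Bigr)\geqslant\frac{3a}{5\nu}.
\end{multline*}
There are $m\nu^2$ such steps, so $\Ex\langle\chi(\tau),y_\tau\rangle\geqslant am\nu/5-\sqrt2\,a$. For some choice of signs it follows that $|y_\tau|\geqslant am\nu/8-a=\rho/128-a$. Hence $r\geqslant\rho/128-3a\geqslant\rho/256$. This proves Theorem~\ref{thm:lower}(b).

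\subsection{The nonlinear lower bound}\label{app:nonlinear}
Write $\rho=\rho_{1/3}$. We may assume $\rho\geqslant36\eps$. Let $m=\lceil8\tau\eps/\rho\rceil$, so that $8\leqslant m\leqslant9\tau\eps/\rho\leqslant\tau/4$. In \eqref{eq:rectifier} take
\[
\alpha=1-\frac1{2m},\quad a=\frac{\eps\sqrt\tau}{m^{3/2}},\quad b=\frac{am}4,\quad\gamma=\frac1{2\sqrt{m\tau}} .
\]

\emph{The reference model.} From $m\geqslant8\tau(\eps/\Delta)^{2/3}$ we get $a\leqslant\delta/8^{3/2}$, so the disturbance set has diameter $2\sqrt2\,a\leqslant\delta$. Suppose two states differ by $s$ in $\xi$ and by $t$ in $\zeta$, both measured in norm. The squared distance between their images is at most $\alpha^2s^2+(\lambda^2t+\gamma s)^2$. By the Cauchy--Schwarz inequality,
\[
(\lambda^2t+\gamma s)^2\leqslant\lambda^2t^2+\frac{\gamma^2s^2}{1-\lambda^2}\leqslant\lambda^2t^2+\frac{s^2}{4m}.
\]
Since $\lambda^2-\alpha^2\geqslant\lambda-\alpha\geqslant1/(4m)$, Assumption~\ref{as:reference}(ii) holds. The feedback $v=-\alpha\xi$ keeps the state in
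\[
\Z=[-a,a]^2\times[0,\ \gamma a/(1-\lambda^2)].
\]

\emph{A compatible plant.} We claim that the disturbance-free plant
\begin{equation}\label{eq:drift}
\xi_{k+1}=\alpha\xi_k+v_k,\qquad\zeta_{k+1}=\lambda^2\zeta_k+\gamma b
\end{equation}
is compatible. Fix an initial state, an input sequence and a horizon $i$. It suffices to find disturbances for \eqref{eq:rectifier} that give the same $\xi_i$ as \eqref{eq:drift} and ensure $\|\xi_j\|_\infty\geqslant b$ for all but $3m$ indices $j<i$. The two values of $\zeta_i$ then differ by at most $3m\gamma b=3\eps/8$.

If $i\leqslant3m$, take $d=0$. Otherwise divide time into segments of $m$ steps, and note that $\alpha^m\geqslant1/2$. In each segment one coordinate of $\xi$ is pushed and the other is held, and the roles alternate. The pushed coordinate receives the constant disturbance $\pm a$, with the sign of the value it would have at the end of the segment without this disturbance. It ends the segment with modulus at least $am/2$. The held coordinate receives the negative of its input, so after a push its modulus remains at least $am/4=b$. Using these disturbances for the first $i-2m$ steps gives $\|\xi_j\|_\infty\geqslant b$ for $m\leqslant j\leqslant i-2m$.

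At time $i-2m$, the deviation $y$ of $\xi$ from its value in \eqref{eq:drift} satisfies $\|y\|_\infty\leqslant a/(1-\alpha)=2ma$. The constant disturbance
\[
d=-\frac{\alpha^{2m}\,y}{2m(1-\alpha^{2m})}
\]
removes this deviation in the last $2m$ steps. It lies in $[-a,a]^2$ because $\alpha^{2m}\leqslant1/2$. This proves the claim.

\emph{The margin.} Under \eqref{eq:drift}, $\zeta_k\to\gamma b/(1-\lambda^2)$ for every controller. Since $b\geqslant2a$ and $1-\lambda^2\leqslant2/\tau$, the margin is at least
\[
\frac{\gamma(b-a)}{1-\lambda^2}\geqslant\frac{\gamma b\tau}{4}=\frac{\tau\eps}{32m}\geqslant\frac{\rho}{288}.
\]
This proves Theorem~\ref{thm:lower}(c).

\end{document}
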